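\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\CL}{\mathbf{\Psi}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{\bf A System Level Approximation Scheme for Constrained Linear Systems with Independent Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
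Blended system level controllers are known to do at least as well as linear controllers on constrained linear systems. This paper compares them with the best nonlinear controller. We consider a linear plant over a finite horizon, a convex quadratic cost, two-sided affine constraints, and a disturbance made of independent sources of finite variance. We show that blends in which at most $d=O(\varepsilon^{-1}\log(2/\varepsilon\delta))$ sources interact cost no more than any square-integrable controller that always meets the constraints. In exchange, each constraint is enlarged by a factor $1+\varepsilon$ and may fail with probability $\delta$. The order $d$ does not depend on the dimension, the horizon or the plant, and neither of its two factors can be dropped. Locality and delay constraints on the closed loop are preserved. One sampled convex quadratic program finds such a blend. For fixed $\varepsilon$ and $\delta$ its size is polynomial in both dimension and horizon, provided that the sources have explicitly listed finite supports or are scalar with bounded kurtosis.

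We then treat worst-case constraints, at quasi-polynomial size and with a small additive loss in cost. Actuator limits alone can be met exactly. Under centralized feedback and zero-mean disturbances, symmetric state and input constraints that a given linear controller satisfies can be met up to a factor $2+\varepsilon$. The same guarantee with any factor below $2$ is NP-hard to achieve.
\end{abstract}

\section{Introduction}
\noindent Minimizing the expected quadratic cost of a linear system under state and input constraints is a convex problem, but its unknown is a function of the whole disturbance history. The standard guarantees against all causal controllers come at an exponential price. For dynamic programming and its cutting-plane variants the exponent is the state dimension \cite{Lan,ZhangSun}. For scenario trees it is the horizon \cite{SN,SwamyShmoys}, and Shapiro and Nemirovski \cite{SN} argued that multistage problems are in general intractable even at moderate accuracy. Implicit first-order methods \cite{ZJ} avoid building the tree, but their bounds depend on the Lipschitz constants and diameters of the problem. In practice one often restricts the policy to the span of some basis functions of the disturbance \cite{Skaf,CHL,Bampou,GWK}. This gives a convex program and sometimes an a posteriori bound on the loss, but does not say in advance how rich the basis must be.

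System level synthesis \cite{SLS} optimizes over closed-loop maps, on which locality and delay are linear constraints. Ho \cite{Ho} extended it to nonlinear maps and introduced nonlinear \emph{blends} of linear controllers. Yu and Ho \cite{YuHo} proved that blends do at least as well as the best linear controller for the constrained LQR problem. Later work treats polynomial plants \cite{Conger} and the near-optimality of localized linear designs for LQR \cite{ZhouMatias}. This leaves open how close a tractable blend can come to the best \emph{nonlinear} controller.

We will show that it can come arbitrarily close when the disturbance consists of independent sources. It suffices to let a bounded number of sources interact, and the bound depends only on the accuracy. The results are as follows.
\begin{enumerate}
\item A blend of order $O(\varepsilon^{-1}\log(2/\varepsilon\delta))$ attains the optimal constrained cost over a finite horizon, if each constraint is enlarged by $1+\varepsilon$ and may fail with probability $\delta$ (Theorems \ref{thm:structure} and \ref{thm:synthesis}). For finitely supported sources, or scalar ones of bounded kurtosis, it is found by a quadratic program whose size is polynomial for fixed $\varepsilon,\delta$. No stability or conditioning assumption is made. To our knowledge this is the first such scheme that is polynomial in dimension and horizon together.
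\item The order must grow at least like $\log(1/\delta)$, and at least like $1/\varepsilon$ when $\delta\le\varepsilon^3$. Blends of order one already need exponentially less enlargement than affine controllers can need (Theorem \ref{thm:order}).
\item At quasi-polynomial size and a small additive cost, the guarantee can be made to hold for every disturbance. Actuator limits are met exactly. In the centralized setting of \cite{YuHo}, where a safe linear controller is given, state constraints are met up to a factor $2+\varepsilon$. For finite horizons, any factor below $2$ is NP-hard (Section \ref{sec:apps}).
\end{enumerate}
The exponents are large, so these are statements about what is tractable in principle.

The policy class is not ours. Products of features of single disturbances appear in \cite{GWK}, and optimizing their coefficients on samples appears in \cite{Skaf}. The main tool, smoothing by a noise operator followed by truncation, is standard in the analysis of Boolean functions \cite{OD} and is close to Pisier's bound on the Rademacher projection \cite{Pisier}. What we add is that this operation, suitably rescaled, preserves the closed-loop equation and the information structure, and almost preserves the constraints.

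\section{Preliminaries and Notation}
\noindent Signals are defined on the times $0,\dots,H$. A trajectory is $\z=(\mathbf{x},\mathbf{u})\in\R^D$, with $x_t\in\R^n$, $u_t\in\R^m$ and $D=(n+m)(H+1)$. We write $|\cdot|$ for the Euclidean norm, $r_+=\max\{r,0\}$, and $\|f\|=(\E f^2)^{1/2}$ for a random variable $f$. The truncation $\mathbf{P}^t$ sets a signal to zero after time $t$.

\subsection{Closed-Loop Maps}
\noindent The plant is $\mathbf{x}=\F(\mathbf{x},\mathbf{u})+\w$, with $\F$ linear and strictly causal. An example is $x_t=A_tx_{t-1}+B_tu_{t-1}+w_t$, $x_0=w_0$. By \cite{Ho}, a causal map $\CL=(\CL^x,\CL^u):\w\mapsto\z$ is the closed-loop map (CLM) of a causal state-feedback controller if and only if
\begin{equation}\label{eq:clm}
\CL^x=\F(\CL)+\mathbf{I}.
\end{equation}
It is then realized by the system level controller $\hat w_t=x_t-\Psi^x_t(0,\hat w_{t-1:0})$, $u_t=\Psi^u_t(\hat w_{t:0})$. Every causal $\CL^u$ determines a CLM through \eqref{eq:clm}. We identify CLMs that agree on $\cW$, the closed convex hull of the support of $\w$.

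\subsection{Sources and Zones}\label{sec:zones}
\noindent Throughout, we assume that the coordinates of $\w$ are partitioned into \emph{independent} random vectors $\xi_1,\dots,\xi_s$ with finite second moments, each belonging to one time step. We call them \emph{sources}.

The range of each source is partitioned into at most $M$ \emph{zones}. Let $L_i$ be the space of mean-zero affine functions of $\xi_i$, and $C_i$ the space of mean-zero functions of its zone. Let $\Pi$ be the conditional expectation given the zones of all sources. The zones have \emph{resolution} $\eta\in[0,1)$ if
\[
\|g-\Pi g\|\le\eta\|g\|\qquad\text{for all $i$ and all } g\in L_i .
\]
Fine enough finite partitions reach any positive resolution. In two cases few zones are needed.
\begin{itemize}
\item A source with at most $M$ values has resolution $0$. This covers arbitrary dependence within a time step, described by $M$ scenarios per step.
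\item A scalar source of kurtosis at most $k_4$ needs $M\le4\sqrt{k_4}/\eta^2+3$. Standardize it, and cut $[-2\sqrt{k_4}/\eta,\,2\sqrt{k_4}/\eta]$ into intervals of length at most $\eta$. These intervals contribute at most $\eta^2/4$ to the squared error, and so do the two tails together. After a change of state coordinates this covers Gaussian white noise.
\end{itemize}

\subsection{The Constrained Problem}
\noindent Each coordinate $l$ of $\z$ has an \emph{information set} $I_l$ of sources, none of them later than the coordinate itself. These sets can encode causality, delays, locality and finite memory. A CLM is \emph{admissible} if each coordinate $l$ is square integrable and is almost surely a function of the sources in $I_l$. Square integrability is automatic when the inputs are bounded.

Let $c(\z)=|Q\z|^2+c_1(\z)$ with $c_1$ affine, and let $h_1,\dots,h_N$ be affine functions of $\z$. An admissible CLM is \emph{safe} if $|h_j(\CL)|\le1$ almost surely for all $j$. Our benchmark is
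\begin{equation}\label{eq:opt}
J^*=\inf\{J(\CL):\CL\text{ is safe}\},\qquad J(\CL)=\E\,c(\CL(\w)),
\end{equation}
which we assume to be finite. The infimum includes nonlinear, discontinuous and time-varying controllers.

\section{Blends of Higher Order}
\noindent For each source choose an orthonormal basis $g_{i,1},g_{i,2},\dots$ of $L_i+C_i$ that begins with affine functions spanning $L_i$. A \emph{feature} of order at most $d$ is a product
\[
\varphi_a(\w)=\prod_{i\in S(a)}g_{i,k_i}(\xi_i),\qquad |S(a)|\le d .
\]
The empty product is $\varphi_\emptyset=1$. The features are orthonormal, and their number is $\nu\le(1+s(M+n))^d$. For $d\ge1$ we have $\w=\sum_a\omega_a\varphi_a(\w)$ on $\cW$, where $\omega_a=\E[\w\varphi_a]$ vanishes unless $\varphi_a$ is affine.

\begin{defn}[Blend of order $d$]
A blend of order $d$ is a map $\CL_\theta(\w)=\sum_a\theta_a\varphi_a(\w)$ whose coefficients $\theta_a=(\theta_a^x,\theta_a^u)\in\R^D$ satisfy
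\begin{equation}\label{eq:sls}
\theta_a^x=\F(\theta_a)+\omega_a,\qquad \theta_{a,l}=0\ \text{ unless } S(a)\subset I_l .
\end{equation}
\end{defn}
\noindent These are the constraints of linear system level synthesis, with one column per feature. They make $\CL_\theta$ an admissible CLM.

\begin{rem}
A blend in \cite{Ho} is a sum $\sum_k\CL^k\mathbf{G}^k$ of linear CLMs $\CL^k$ composed with causal maps $\mathbf{G}^k$ that add up to $\mathbf{I}$. If $\w$ has mean zero and nonsingular covariance, then $\CL_\theta-\theta_\emptyset$ has this form. For each nonlinear feature, let $\mathbf{G}^a$ place $\varphi_a(\w)$ in a coordinate of its latest source, and let $\CL^a$ be the linear part of $\CL_\theta$ with $\theta_a$ added to that column. The linear part itself receives $\mathbf{I}-\sum_a\mathbf{G}^a$. For $d=1$ the maps $\mathbf{G}^a$ are static.
\end{rem}

\noindent Our first result says that every controller is nearly dominated by a blend of low order.

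\begin{thm}\label{thm:structure}
Let $\rho\in(0,1]$ and $d\ge1$, and put $\kappa=2/\rho-1$ and $\beta=\max\{\eta,\rho^d\}$. For every admissible CLM $\CL$ there is a single blend $\CL'$ of order $d$ with the following properties.
\begin{enumerate}
\item[(a)] $\E c(\CL')\le\E c(\CL)$ for every convex quadratic function $c$.
\item[(b)] For every affine function $h$,
\[
\big\|(|h(\CL')|-\kappa)_+\big\|\le\kappa\big\|(|h(\CL)|-1)_+\big\|+\beta\sqrt{\Var h(\CL)} .
\]
\item[(c)] $\|\mu(\CL')\|\le(\kappa+\beta\sqrt D)\,\|\mu(\CL)\|$ for every seminorm $\mu$ on $\R^D$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\noindent For instance, by (c), order $O(\varepsilon^{-1}\log(D/\varepsilon))$ and resolution $\varepsilon/(2\sqrt D)$ come within a factor $1+\varepsilon$ of the optimal root mean square of any norm of the trajectory, such as its peak.

The idea is to hide each source from the controller with probability $1-\rho$ and to average the resulting closed loops. Averaging preserves convex constraints and damps an interaction of $k$ sources by $\rho^k$. The average responds to only a fraction $\rho$ of the centered disturbance, so we scale it up by $1/\rho$.

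To make this precise, recall the Hoeffding decomposition \cite[Sec.~8.3]{OD}. Every square-integrable $f(\w)$ is a unique orthogonal sum $\sum_Sf_S$, where $f_S$ depends only on the sources in $S$ and has mean zero in each of them. By independence, $\Pi$ commutes with $f\mapsto f_S$. Let $V_i=L_i\oplus(C_i\cap L_i^\perp)$, write $P_V$ for the orthogonal projection onto $V$, and define
\begin{equation}\label{eq:T}
\cT f=\E f+\sum_iP_{V_i}f_{\{i\}}+\sum_{2\le|S|\le d}\rho^{|S|-1}\,\Pi f_S .
\end{equation}

\begin{prop}\label{prop:T}
The linear operator $\cT$ has the following properties.
\begin{enumerate}
\item[(i)] It maps into the span of the features and fixes every affine function of $\w$. If $f$ depends only on the sources in $I$, so does $\cT f$.
\item[(ii)] $\E\,\cT f=\E f$ and $\|\cT f\|\le\|f\|$.
\item[(iii)] $\cT=\kappa\cS+\cE$, where $\cS$ is a convex combination of conditional expectations and of $-\E$, and $\|\cE f\|\le\beta\sqrt{\Var f}$.
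\end{enumerate}
\end{prop}
\begin{proof}
We have $V_i\subset L_i+C_i$ and $\Pi f_S\in\bigotimes_{i\in S}C_i$. An affine $f$ has $f_{\{i\}}\in L_i\subset V_i$ and no higher terms. If $f$ depends only on $I$, then $f_S=0$ unless $S\subset I$. This proves (i). The operator acts on each Hoeffding component separately, as a contraction, and fixes $f_\emptyset$. This proves (ii).

For (iii), the conditional expectation of $f$ given the zones of the sources in $I$ is $\sum_{S\subset I}\Pi f_S$. Average over a random set $I$ that contains each source independently with probability $\rho$. The result is $\mathcal{N}f=\sum_S\rho^{|S|}\Pi f_S$. Define $\cS$ by
\[
\kappa\cS f=\rho^{-1}\mathcal{N}f-(\rho^{-1}-1)\E f=\E f+\sum_{S\ne\emptyset}\rho^{|S|-1}\Pi f_S .
\]
The weights $\rho^{-1}$ and $\rho^{-1}-1$ add up to $\kappa$, so $\cS$ has the stated form. The remainder is the orthogonal sum
\[
\cE f=\sum_i(P_{V_i}-P_{C_i})f_{\{i\}}-\sum_{|S|>d}\rho^{|S|-1}\Pi f_S .
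\]
It remains to show that $P_{V_i}-P_{C_i}$ has norm at most $\eta$. Since $C_i=\Pi L_i\oplus(C_i\cap L_i^\perp)$, this operator equals $P_{L_i}-P_{\Pi L_i}$. As $\eta<1$, the spaces $L_i$ and $\Pi L_i$ have the same finite dimension. The norm is therefore the sine of their largest principal angle, which is the largest distance from a unit vector of $L_i$ to $\Pi L_i$. That distance is at most $\eta$.
\end{proof}

\section{Synthesis by One Convex Program}
\noindent Fix $\varepsilon,\delta,\zeta\in(0,1)$ and set
\begin{equation}\label{eq:par}
\beta_0=\frac{\varepsilon\delta}{6},\qquad d=\Big\lceil\frac5\varepsilon\ln\frac1{\beta_0}\Big\rceil,\qquad K=\Big\lceil\Big(\frac{4\nu}{\beta_0\zeta}\Big)^2\Big\rceil,\qquad \ell(r)=\big(|r|-1-\tfrac\varepsilon2\big)_+ .
\end{equation}
Use zones of resolution at most $\beta_0$, and draw $K$ independent samples $\w^1,\dots,\w^K$. Let $y_j(\theta)\in\R^\nu$ be the coefficient vector of $h_j(\CL_\theta)$ in the features, which is affine in $\theta$. Consider the program
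\begin{equation}\label{eq:QP}
\begin{aligned}
\min_\theta\quad&J(\CL_\theta)=\sum_a|Q\theta_a|^2+c_1(\theta_\emptyset)\\
\text{s.t.}\quad&\eqref{eq:sls},\qquad|y_j(\theta)|_\infty\le1,\qquad\frac1K\sum_{r=1}^K\ell\big(h_j(\CL_\theta(\w^r))\big)\le2\beta_0\qquad(j=1,\dots,N).
\end{aligned}
\end{equation}
With slack variables this is a convex quadratic program in $D\nu+NK$ variables.

\begin{thm}\label{thm:synthesis}
With probability at least $1-\zeta$ over the samples, \eqref{eq:QP} has a minimizer, and every minimizer gives an admissible CLM $\CL$ with
\[
J(\CL)\le J^*,\qquad \E\,\ell(h_j(\CL))\le\frac{\varepsilon\delta}2,\qquad\Prob\big(|h_j(\CL)|>1+\varepsilon\big)\le\delta\qquad(j=1,\dots,N).
\]
For fixed $\varepsilon,\delta,\zeta$, the size of the program is polynomial in $n,m,H,N$ and $M$. If the sources are finitely supported and all data are rational and listed explicitly in $\Lambda$ bits, then for fixed $\zeta$ such a CLM is computed in expected time $\Lambda^{O(d)}$.
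\end{thm}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\begin{rem}
Replacing $\delta$ by $\delta/N$ makes all enlarged constraints hold together with probability at least $1-\delta$. The order becomes $O(\varepsilon^{-1}\log(2N/\varepsilon\delta))$. For fixed $\varepsilon$, the size is then quasi-polynomial in both cases of Section \ref{sec:zones}.
\end{rem}
\begin{rem}
The case $\F=0$ contains multistage stochastic linear programs in inequality form with bounded variables and stagewise independent, finitely supported right-hand sides. There $h_j$ is the slack of an inequality, rescaled from its feasible range to $[-1,1]$.
\end{rem}

\noindent The next result shows what order one achieves, and that both factors in the order \eqref{eq:par} are needed.

\begin{thm}\label{thm:order}\leavevmode
\begin{enumerate}
\item[(a)] Let $\delta\le1/16$ and $\eta^2\le\delta/2$. For every safe CLM there is a blend of order one, of no larger cost, with $\Prob(|h_j|>\alpha)\le\delta$ for all $j$, where $\alpha=O(\ln(1/\delta)/\ln\ln(1/\delta))$. On some instance, affine controllers need $\alpha\ge1/(8\sqrt\delta)$ for the same guarantee.
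\item[(b)] For all $k,d\ge1$ there is an instance on which every blend of order $d$ with $J\le J^*$ has $\Prob\big(|h_j|\ge e^{-1}\sqrt{k/(2d)}\big)\ge2^{-k}$ for some $j$.
\item[(c)] There is a constant $c_0>0$ with the following property. For every $d$ there is an instance with one constraint on which a blend of order $d$ can have $J\le J^*$ and $\Prob(|h_1|>1+\varepsilon)\le\varepsilon^3$ only if $d\ge c_0/\varepsilon$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app:order}.
\end{proof}
\noindent By (b), the conclusion of Theorem \ref{thm:synthesis} requires $d\ge k/(8e^2)$ whenever $\delta<2^{-k}$.

\section{Applications to Worst-Case Constraints}\label{sec:apps}
\noindent In this section $c\ge0$ and the $h_j$ are linear. Put $|\z|_h=\max_j|h_j(\z)|$. A CLM has \emph{level} $\alpha$ if its trajectory satisfies $|\z|_h\le\alpha$ for \emph{every} $\w\in\cW$. Let $\bar c$ be the $L^2$ norm of
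\[
\w\mapsto\sup\{c(\z):\mathbf{x}=\F(\z)+\w,\ |\z|_h\le3\},
\]
and assume that it is finite. This holds if $|\cdot|_h$ is a norm, or if it bounds all inputs and $\w$ has fourth moments.

Fix $\gamma\in(0,1)$, and let $\CL$ satisfy the conclusion of Theorem \ref{thm:synthesis} with $\delta=\gamma^2/N$. Its order is $O(\varepsilon^{-1}\log(2N/\varepsilon\gamma))$. Thus the loss $\gamma\bar c$ below decreases exponentially with the order.

\subsection{Actuator Saturation}
\begin{coro}\label{cor:sat}
Suppose that the constraints are $|u_t|_\infty\le1$ for all $t$, and that the information sets restrict only the inputs, apart from causality. Let $J_0$ be the cost of $\mathbf{u}=0$. Then the input $\operatorname{sat}(\CL^u/(1+\varepsilon))$, clipped entrywise to $[-1,1]$, is admissible, always meets the constraints, and costs at most
\[
J^*+\varepsilon(J_0-J^*)+\gamma\bar c .
\]
\end{coro}
\begin{proof}
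Let $\CL^0$ be the CLM of $\mathbf{u}=0$. Outside an event of probability at most $\gamma^2$ no entry is clipped, and the trajectory is $(\CL+\varepsilon\CL^0)/(1+\varepsilon)$. By convexity, this part contributes at most $(J^*+\varepsilon J_0)/(1+\varepsilon)\le J^*+\varepsilon(J_0-J^*)$. By Cauchy--Schwarz, the exceptional event contributes at most $\gamma\bar c$.
\end{proof}
\noindent This covers the finite-horizon state-feedback LQG problem with saturating actuators.

\subsection{State Constraints and the Factor Two}
\noindent The designs in \cite{Ho,YuHo} start from constraints that a linear controller can meet for all disturbances. We blend $\CL$ with such a controller, using a switch in the spirit of predictive safety filters \cite{WZ}.

\begin{thm}\label{thm:hard}
Suppose that $\E\w=0$, that the information sets express only causality, and that a linear CLM $\CL^0$ of level $\alpha_0\le1$ is given. Let $Z_t$ be the sum of the terms of $\CL$ that involve no source later than $t$, with $Z_{-1}=\theta_\emptyset$. Let $\tau$ be the first $t\ge0$ with $|Z_t|_h>1+\varepsilon$, and let $\tau=H+1$ if there is none. Then
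\[
\bar\CL(\w)=Z_{\tau-1}+\CL^0(\w-\mathbf{P}^{\tau-1}\w)
\]
is a CLM of level $1+\alpha_0+\varepsilon$ with $J(\bar\CL)\le J^*+\gamma\bar c$.
\end{thm}

\begin{thm}\label{thm:np}
Fix a rational $\alpha_0\in(0,1]$ and $\alpha\in[1,1+\alpha_0)$. There is a $\gamma>0$ for which it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item[(i)] $J^*\le\gamma$;
\item[(ii)] every CLM of level $\alpha$ costs more than $17\gamma$.
\end{enumerate}
This holds for instances as in Theorem \ref{thm:hard} in which $H=1$, the nonzero sources are uniform signs, $\bar c\le16$, and $\mathbf{u}=0$ has level $\alpha_0$.
\end{thm}
\begin{proof}[Proof of both theorems]
See Appendix \ref{app:hard}.
\end{proof}
\noindent In these instances, the cost of a controller is found by evaluating it twice. A method that returns level $\alpha$ and cost at most $J^*+\gamma\bar c$ would therefore separate the two cases. So no quasi-polynomial method improves on the constant $1+\alpha_0$, unless NP has randomized quasi-polynomial algorithms.

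\subsection{The Infinite-Horizon Constrained LQR Problem}
\noindent We return to the problem of \cite{YuHo}, with centralized feedback. The plant is $x_t=Ax_{t-1}+Bu_{t-1}+w_t$, and the $w_t$ are i.i.d., bounded and symmetric. The stage cost is a nonnegative quadratic form $q$. The constraint is $|(x_t,u_t)|_*\le1$ for all $t$, where the norm $|\cdot|_*$ is the largest absolute value of $N_0$ linear functions. Let $\bar q$ be the maximum of $q$ on its unit ball, and let $J^*_\infty$ be the infimum of the long-run average cost over all safe causal controllers.

\begin{coro}\label{cor:inf}
Suppose that a time-invariant linear CLM of level $\alpha_0\le1$ is given, with finite impulse response $(R_k,M_k)_{k\ge1}$. Put
\[
L=\sum_k\max_{|(x,u)|_*\le1}\big|(R_k,M_k)(Ax+Bu)\big|_*,\qquad T=\lceil L/\varepsilon\rceil+1 .
\]
With probability at least $1-\zeta$, one program \eqref{eq:QP} with $H=T-1$ and order $O(\varepsilon^{-1}\log(2N_0T/\varepsilon))$ yields a time-invariant CLM with finite memory, level $1+\alpha_0+4\varepsilon$ and average cost at most $J^*_\infty+37\varepsilon\bar q$.
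\end{coro}
\begin{proof}
See Appendix \ref{app:hard}.
\end{proof}

\section{Future Work and Outlook}
\noindent Theorem \ref{thm:order} shows that each factor in the order is needed, but not that their product is. It also concerns only explicit blends, so another representation might meet all enlarged constraints jointly, with high probability, in polynomial time. The switch in Theorem \ref{thm:hard} is centralized, and a localized version would be useful for large networks. We have not studied robustness to model error. Finally, linearity of the plant is what allows $\cT$ to commute with \eqref{eq:clm}, and we do not know which nonlinear plants admit a substitute.

\section{Conclusion}
\noindent For linear plants driven by independent sources, interactions among a bounded number of sources give all the benefit of nonlinear feedback, up to a small enlargement and a small failure probability of each constraint. The bound does not depend on the plant, its dimension or the horizon. Blended system level controllers therefore give a convex approximation scheme for the constrained problem. When a centralized controller must meet symmetric constraints for every disturbance and a safe linear controller is available, one more blend suffices, at an enlargement of $2+\varepsilon$ whose constant is NP-hard to improve.

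\appendix
\section{Proofs of Theorem \ref{thm:structure} and Theorem \ref{thm:synthesis}}\label{app:main}
\subsection{Proof of Theorem \ref{thm:structure}}
\noindent Let $\CL'=\cT\CL$, applied coordinate by coordinate. Since $\cT$ is linear and fixes constants, $h(\CL')=\cT h(\CL)$ for every affine $h$. It also fixes $\w$, so $\CL'$ satisfies \eqref{eq:clm} almost surely. By Proposition \ref{prop:T}(i), coordinate $l$ of $\CL'$ is a combination of features and depends only on $I_l$. Comparing coefficients in the orthonormal features gives \eqref{eq:sls}.

(a) Write $c(\z)=|Q\z|^2+c_1(\z)$, and apply Proposition \ref{prop:T}(ii) to $c_1(\CL)$ and to each entry of $Q\CL$.

(b) By Proposition \ref{prop:T}(iii) and Jensen's inequality,
\begin{equation}\label{eq:jensen}
\E\,\phi(\cS f)\le\E\,\phi(f)\qquad\text{for every even convex }\phi\ge0,
\end{equation}
where $f$ may be vector valued. For $f=h(\CL)$ we have $(|\cT f|-\kappa)_+\le\kappa(|\cS f|-1)_++|\cE f|$. Take $L^2$ norms and use \eqref{eq:jensen} with $\phi(r)=(|r|-1)_+^2$.

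(c) By John's theorem there is a matrix $G$ with $|G\z|\le\mu(\z)\le\sqrt D\,|G\z|$. Applying the bound on $\cE$ to each entry of $G\CL$ gives $\|\mu(\cE\CL)\|\le\beta\sqrt D\,\|\mu(\CL)\|$. By \eqref{eq:jensen} with $\phi=\mu^2$, we have $\|\mu(\cS\CL)\|\le\|\mu(\CL)\|$. The triangle inequality finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:synthesis}}
\noindent\emph{Sampling.} Let $\varphi$ be the vector of features, and put
\[
\Delta=\sup_{|y|_\infty\le1}\Big|\frac1K\sum_r\ell(y^\top\varphi(\w^r))-\E\,\ell(y^\top\varphi)\Big| .
\]
The function $\ell$ is $1$-Lipschitz and $\ell(0)=0$. Let $\sigma_r$ be independent uniform signs. Symmetrization and the contraction principle \cite[Lemma 6.3 and Thm.~4.12]{LT} each cost a factor $2$, so
\[
\E\Delta\le4\,\E\sup_{|y|_\infty\le1}\Big|\frac1K\sum_r\sigma_ry^\top\varphi(\w^r)\Big|=4\sum_a\E\Big|\frac1K\sum_r\sigma_r\varphi_a(\w^r)\Big|\le\frac{4\nu}{\sqrt K}\le\beta_0\zeta .
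\]
Hence $\Delta\le\beta_0$ with probability at least $1-\zeta$. Assume this from now on.

\emph{Optimality.} Take $\rho=(1+\varepsilon/4)^{-1}$, so that $\kappa=1+\varepsilon/2$. Since $\ln(1+\varepsilon/4)\ge\varepsilon/5$, we have $\rho^d\le\beta_0$. Let $\CL$ be any safe CLM and let $\CL'=\cT\CL$. Then $\|h_j(\CL')\|\le1$, so $|y_j|_\infty\le1$. Theorem \ref{thm:structure}(b) gives $\E\,\ell(h_j(\CL'))\le\beta_0$, so the sample average is at most $2\beta_0$. Thus $\CL'$ is feasible for \eqref{eq:QP}, and $J(\CL')\le J(\CL)$. The value of \eqref{eq:QP} is therefore at most $J^*$.

A feasible convex quadratic program either attains its infimum or has a feasible ray on which the objective is affine and strictly decreasing. On such a ray, all $y_j$ and all $Q\theta_a$ are constant. Adding its direction to a safe CLM would give $J^*=-\infty$. So a minimizer exists.

\emph{Constraints.} Every feasible point has $\E\,\ell(h_j(\CL_\theta))\le2\beta_0+\Delta\le\varepsilon\delta/2$. Since $\ell(r)>\varepsilon/2$ for $|r|>1+\varepsilon$, Markov's inequality gives the probability bound.

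\emph{Complexity.} The size bound follows from $s\le n(H+1)$ and $\nu\le(1+s(M+n))^d$. For rational data, use rational orthogonal bases, scaled by powers of two to have norms in $[1,2]$. Then $1\le\|\varphi_a\|\le2^d$. The bound $|y_j|_\infty\le1$ for $\CL'$ remains true, the objective acquires the weights $\|\varphi_a\|^2$, and $\omega_a$ is divided by $\|\varphi_a\|^2$. The sampling bound holds with $4^dK$ samples. As $1/\beta_0\le e^d$, the program has bit size $\Lambda^{O(d)}$. Rational convex quadratic programs can be solved exactly in polynomial time \cite{KTK}. \qed

\section{Proof of Theorem \ref{thm:order}}\label{app:order}
\noindent All instances in this appendix have $H=0$, so $x_0=w_0$. When the sources are uniform signs, a blend of order $d$ is a polynomial of degree at most $d$ in them.

\medskip\noindent(a) Apply $\cT$ with $d=1$ and $\rho=1$. The cost does not increase. For $f=h_j(\CL)$, the proof of Proposition \ref{prop:T} gives $\cT f=\E f+X+Y$ with $X=\sum_i\Pi f_{\{i\}}$ and $\|Y\|\le\eta$. The terms of $X$ are independent, centered and bounded by $2$, and $\Var X\le1$. The inequalities of Bennett and Chebyshev give
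\[
\Prob(|\cT f|>2+\lambda)\le2\Big(\frac e{2\lambda}\Big)^{\lambda/2}+\eta^2 .
\]
This is at most $\delta$ for some $\lambda=O(\ln(1/\delta)/\ln\ln(1/\delta))$.

For the affine bound, let $b=1/(4\sqrt\delta)\ge1$. Let $w$ be a symmetric scalar with $|w|=b$ with probability $4\delta$, and $|w|=1$ otherwise. Take the cost $(x_0-u)^2$ and the constraint $|u|\le1$. The input $\operatorname{sat}(w)$ costs at most $4\delta b^2=1/4$. An input $u=gw+g_0$ costs at least $(1-g)^2$, so it needs $g\ge1/2$. Then $|u|\ge b/2$ at one of the points $\pm b$, which has probability at least $2\delta$.

\medskip\noindent(b) On the cube $\{\pm1\}^k$ with the uniform measure, let $X(v)=\sum_iv_i$. A polynomial $p$ of degree at most $d$ satisfies $\|p\|_{L^2}\le e^d\|p\|_{L^1}$, and $\|X\|_{L^{2d}}\le\sqrt{2dk}$ \cite[Thms.~9.21 and 9.22]{OD}. By H\"older's inequality,
\[
|\E\,pX|\le\|p\|_{L^1}^{1-1/d}\,\|p\|_{L^2}^{1/d}\,\|X\|_{L^{2d}}\le e\sqrt{2dk}\,\|p\|_{L^1}.
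\]
Put $\lambda=1/(e\sqrt{2dk})$. By the Hahn--Banach theorem there is a function $f$ with $|f|\le1$ whose part of degree at most $d$ is exactly $\lambda X$.

Let $x_0=\xi$ be uniform on the cube. Take one input $u_v$ for each point $v$ of the cube, with the constraints $|u_v|\le1$. Expand $u_v=\sum_S\hat u(S)v^S$, where $v^S=\prod_{i\in S}v_i$, and take the cost
\[
c=\sum_i\big(\hat u(\{i\})-\lambda\xi_i\big)^2+\sum_{|S|\le d,\ |S|\ne1}\hat u(S)^2 .
\]
Let $\circ$ denote the entrywise product. The controller $u_v=f(\xi\circ v)$ is safe and has cost zero, so $J^*=0$.

Consider a blend of order $d$ with cost zero. For $|S|>d$ we have $\E[\hat u(S)\xi^S]=0$, because $\hat u(S)$ has degree at most $d$ in $\xi$. For $|S|\le d$, the cost determines $\hat u(S)$. Hence the input with index $v=\xi$ satisfies
\[
\E\,u_\xi=\sum_S\E\big[\hat u(S)\xi^S\big]=\lambda k=e^{-1}\sqrt{k/(2d)} .
\]
So for some $v$ we have $u_v\ge\lambda k$ on the event $\xi=v$, which has probability $2^{-k}$.

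\medskip\noindent(c) Let $X=k^{-1/2}\sum_i\xi_i$ for $k$ uniform signs, where $k$ is odd and large in terms of $d$. Take the cost $(u-bX)^2$ and the constraint $|u|\le1$, with $b=C\sqrt d$. Then $J^*=\E(|bX|-1)_+^2$. Let $p$ be $bX$ clipped to $[-1-\varepsilon,1+\varepsilon]$, and let $g=bX-p$.

The squared $L^2$ distance of $\operatorname{sign}X$ from the polynomials of degree at most $d$ is at least $c'/\sqrt d$, for an absolute constant $c'>0$ \cite[Sec.~5.3]{OD}. Moreover, $\|p-(1+\varepsilon)\operatorname{sign}X\|^2\le4\Prob(|X|\le2/b)=O(1/b)$. For a large absolute constant $C$, every blend of order $d$ therefore has
\[
\|u-p\|^2\ge\frac{c'}{4\sqrt d}.
\]

Where $|u|\le1+\varepsilon$, we have $(u-p)^2\le(u-bX)^2-g^2$. Everywhere, we have $(u-p)^2\le2[(u-bX)^2-g^2]+4g^2$. Suppose that $J\le J^*$ and $\Prob(|u|>1+\varepsilon)\le\varepsilon^3$. Using $J^*-\E g^2\le2\varepsilon b$ and $\E X^4\le3$, we get
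\[
\|u-p\|^2\le2(J^*-\E g^2)+4\,\E\big[g^2\mathbf{1}_{|u|>1+\varepsilon}\big]\le4\varepsilon b+7b^2\varepsilon^{3/2}.
\]
The two bounds give $c'/4\le4C\varepsilon d+7C^2(\varepsilon d)^{3/2}$. So $\varepsilon d$ is at least an absolute constant. \qed

\section{Proofs for Worst-Case Constraints}\label{app:hard}
\subsection{Proof of Theorem \ref{thm:hard}}
\noindent\emph{Realizability.} Since $\omega_\emptyset=0$, equation \eqref{eq:sls} shows that $Z_t$ is a plant trajectory for the disturbance $\mathbf{P}^t\w$. It agrees with $\CL(\w)$ up to time $t$. By linearity, $\bar\CL$ satisfies \eqref{eq:clm}. The event $\{\tau\le t\}$ is determined by $w_{t:0}$. On it, so are $\tau$, $Z_{\tau-1}$ and the value of the second term at time $t$. Off it, $\bar\CL$ agrees with $\CL$ at time $t$. So $\bar\CL$ is causal.

\emph{Level.} The bound $|y_j|_\infty\le1$ gives $|Z_{-1}|_h\le1$. Thus $|Z_{\tau-1}|_h\le1+\varepsilon$ in all cases. The set $\cW$ is a product over the sources of convex sets that contain zero, so $\w-\mathbf{P}^{\tau-1}\w\in\cW$. The second term therefore contributes at most $\alpha_0$.

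\emph{Cost.} We have $Z_t=\E[\CL\mid w_{t:0}]$, so $\sum_j\ell(h_j(Z_t))$ is a nonnegative submartingale. Its final mean is at most $N\varepsilon\delta/2$, and it exceeds $\varepsilon/2$ at time $\tau$ if $\tau\le H$. Doob's inequality gives $\Prob(\tau\le H)\le N\delta=\gamma^2$. Off this event, $\bar\CL=\CL$. Since $c\ge0$ and the level is at most $3$, Cauchy--Schwarz gives $J(\bar\CL)\le J(\CL)+\gamma\bar c$. \qed

\subsection{Proof of Theorem \ref{thm:np}}
\noindent For matrices $U,V$ with the same number of columns, let $R(U,V)$ be the least $R$ such that $|Uy|_1\le R|Vy|_1$ for all $y$.

\emph{A hard ratio.} There are constants $a<b$ for which it is NP-hard to decide whether the largest cut of a multigraph with edge set $E$ contains at most a fraction $a$ or at least a fraction $b$ of the edges \cite{Hastad}. Following \cite{GTW}, add two vertices $o,o'$, and define $U,V$ so that
\[
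|Uy|_1=|y_o-y_{o'}|+\frac1{|E|}\sum_{ij\in E}|y_i-y_j|,\qquad
|Vy|_1=\frac1{2|E|}\sum_{ij\in E}\ \sum_{v\in\{i,j\}}\big(|y_v-y_o|+|y_v-y_{o'}|\big).
\]
Both expressions are integrals over the level sets of $y$, so it suffices to consider $0/1$ vectors. If $y_o=y_{o'}$, then $|Uy|_1\le|Vy|_1$. Otherwise $|Vy|_1=1$, and $|Uy|_1$ is one plus the fraction of edges cut. So $R(U,V)$ is one plus the largest cut fraction.

We amplify the gap by Kronecker powers, as is done for matrix norms in \cite{BV}. Applying the inequality along one index at a time gives $R(U^{\otimes k},V^{\otimes k})\le R(U,V)^k$, and the vectors $y^{\otimes k}$ give equality. Fix a rational $\epsilon_0\in(0,(1+\alpha_0-\alpha)/6]$. Taking a large constant $k$ and rescaling, we find that it is NP-hard to decide whether $R(U,V)\le\epsilon_0$ or $R(U,V)\ge1/\epsilon_0$.

\emph{The plant.} Let the columns of $B$ span the kernel of $[U^\top\ V^\top]$. By linear programming duality,
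\[
\min_u\big|(w,0)+Bu\big|_\infty=\max\{w^\top Uy:|Uy|_1+|Vy|_1\le1\}.
\]
The maximum of this quantity over sign vectors $w$ is $r=R/(1+R)$. Thus either $r\le\epsilon_0$ or $r\ge1-\epsilon_0$.

Take $\F=0$ and $H=1$, padding dimensions with zeros. Let $x_0=w_0$ be one uniform sign, let $x_1=w_1$ be a vector of independent uniform signs, and let $u_0$ be scalar. The cost is $(x_0-u_0)^2$. The functions $h_j$ are the entries of $\alpha_0((x_1,0)+Bu_1)$, each with $u_0$ added and with $u_0$ subtracted. Then
\[
|\z|_h=|u_0|+\alpha_0\big|(x_1,0)+Bu_1\big|_\infty .
\]
The zero input has level $\alpha_0$, and $\bar c\le16$.

The input $u_0$ is chosen before $w_1$ is seen. Hence, for $\alpha'\ge1$, the bound $|\z|_h\le\alpha'$ can be met on the whole support exactly when $|u_0|\le\alpha'-\alpha_0r$. The least cost under this bound is $(1+\alpha_0r-\alpha')_+^2$. Put $\gamma=\epsilon_0^2$. If $r\le\epsilon_0$, then $J^*\le\gamma$. If $r\ge1-\epsilon_0$, then every CLM of level $\alpha$ costs at least $(5\epsilon_0)^2>17\gamma$. \qed

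\subsection{Proof of Corollary \ref{cor:inf}}
\noindent\emph{The finite problem.} Let $J^*$ be the optimum \eqref{eq:opt} on $T$ time steps. Take a safe CLM on the infinite horizon and a window of $T$ steps. Average its response in the window over all earlier disturbances, and then take the odd part $\frac12(Z(\w)-Z(-\w))$ of the resulting map $Z$. This removes the constant initial state. By symmetry and convexity, the result is a safe CLM on $T$ steps, and it costs no more than the original CLM does in that window. Averaging over consecutive windows gives $J^*\le TJ^*_\infty$.

Apply Theorem \ref{thm:hard} with $\gamma=\varepsilon$, $N=N_0T$ and $\bar c\le9T\bar q$, and replace $\bar\CL$ by its odd part. It still has level $\alpha=1+\alpha_0+\varepsilon\le3$ and cost at most $T(J^*_\infty+9\varepsilon\bar q)$. Being odd and causal, it is zero until the disturbance first becomes nonzero.

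\emph{Overlapping episodes.} Put $w_t=0$ for $t<0$. For each integer $k$, let $\z^{(k)}$ be zero before time $k$ and equal to $\bar\CL(w_k,\dots,w_{k+H})$ on the window $[k,k+H]$. Afterwards, let it follow the linear impulse response to $Ax^{(k)}_{k+H}+Bu^{(k)}_{k+H}$. This is a plant trajectory for the disturbance restricted to the window. Every time lies in exactly $T$ windows. So $\z=T^{-1}\sum_k\z^{(k)}$ defines a time-invariant CLM with finite memory.

At any time, the $T$ running episodes contribute at most $\alpha$ to $|z_t|_*$. The finished ones contribute at most $\alpha L/T\le3\varepsilon$. This gives the level. For $t\ge H$, the running episodes are at the stages $0,\dots,H$, one at each. The inequalities of Jensen and Minkowski give
\[
\sqrt{\E\,q(z_t)}\le\sqrt{J^*_\infty+9\varepsilon\bar q}+3\varepsilon\sqrt{\bar q}.
\]
Squaring and using $J^*_\infty\le\bar q$ gives $\E\,q(z_t)\le J^*_\infty+(18+6\sqrt{10})\varepsilon\bar q\le J^*_\infty+37\varepsilon\bar q$. \qed

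\end{document}
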